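# Interaction models of any order can be screened in linear time under dependent continuous designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression model with interactions of order $d$ among $p$ covariates has about $p^d$ candidate terms, and hierarchy is the usual assumption for avoiding a search over all of them. We show that continuous covariates need no such assumption. For a fixed number $k$ of active variables and a fixed signal strength, the active variables can be found from $O(\log p)$ observations in $O(p\log p)$ operations, whatever the order of the interactions. The covariates may be non-Gaussian and dependent, and neither their distribution nor that of the errors is known. Two lower bounds for statistical query algorithms mark the limits of this result. It fails for covariates with any fixed number of equally spaced levels, even under strong hierarchy. For continuous covariates, any saving over the exhaustive search requires exponential precision in $k$, and for unbounded designs our exponent is optimal up to logarithmic factors.

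**Keywords:** computational complexity; hierarchical variable selection; high-dimensionality; interaction models; maximum principle; statistical queries; sure screening.

## 1. Introduction

Suppose that we observe $n$ independent copies of $(Y,X)$, where $X=(X_1,\ldots,X_p)^T$ and

$$
Y=f(X)+\varepsilon,\qquad f(x)=\sum_{|U|\le d}\beta_U\,x^U,\qquad x^U=\prod_{j\in U}x_j. \tag{1.1}
$$

The sum is over subsets of $\{1,\ldots,p\}$. Singletons give main effects and larger sets give interactions. A variable is *active* if it occurs in a term with a nonzero coefficient. The model is *strongly hierarchical* if $\beta_U\ne0$ implies $\beta_{U'}\ne0$ for every nonempty $U'\subset U$.

Zhao and Leng [21] analyzed a class of hierarchical penalties for $d=2$ under dependent sub-Gaussian designs. They obtained the same $\ell_1$ rate as for the plain Lasso, and they left higher orders open. The minimax results of She, Wang and Jiang [16] and of Ye and Yang [20] confirm that hierarchy improves the rate by at most a logarithmic factor.

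The stronger argument for hierarchy is computational. A penalized fit of (1.1) involves about $p^d$ columns. The procedures of Bickel, Ritov and Tsybakov [4], Hall and Xue [9] and Hao and Zhang [10] examine an interaction only after its parents have been found. Some assumption seems to be needed for such a saving. For independent random signs, (1.1) contains the noisy sparse parity problem, whose best known algorithms take time $p^{\Omega(d)}$ (see Valiant [18]). We ask whether hierarchy is really what makes the search feasible, and we make two contributions.

First, hierarchy is not necessary when the covariates are continuous. Theorem 2.1 gives a procedure that runs in time linear in $p$, for every order, and retains every variable that occurs in a term of non-negligible size. The number of retained variables does not depend on $p$. The conditions on the design are nonparametric. They hold, for example, for an arbitrarily dependent vector with sub-Gaussian coordinates to which a small independent Gaussian vector is added. We assume nothing about marginal correlations, and the coefficients need not be generic.

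Second, we show that two restrictions in this theorem are real, at least for statistical query algorithms. For covariates with finitely many levels, such as genotypes, a strongly hierarchical model can be exactly independent of every set of $t$ covariates, with $t$ as large as we please (Theorem 3.1). Thus hierarchy is not sufficient either. The sample size in Theorem 2.1 is exponential in the number of active variables, and Theorem 3.2 shows that this cannot be avoided.

The closest earlier results rely on special designs. Andoni, Panigrahy, Valiant and Zhang [2] learn sparse polynomials in polynomial time, with an exponent of $p$ that does not depend on the degree. They correlate $Y^2$ with orthogonal polynomials, which requires independent coordinates. Andoni, Dudeja, Hsu and Vodrahalli [1] treat a single monomial of correlated Gaussian variables. Fan, Kong, Li and Lv [8] screen by $\operatorname{corr}(Y^2,X_j^2)$ and assume that this correlation is large for the interacting variables. Jiang and Liu [12] and Azadkia and Chatterjee [3] likewise assume that some missing variable can always be detected on its own.

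Other work takes different routes. Kalai, Samorodnitsky and Teng [14] and Chandrasekaran and Klivans [6] perturb the parameters of a binary design at random. Thanei, Meinshausen and Shah [17] and Yang, Shen and Sanghavi [19] speed up the search over pairs. To our knowledge, no earlier algorithm has an exponent of $p$ independent of $d$ for all coefficient values over a nonparametric class of dependent designs.

Section 2 presents the screening theorem and the procedure. Section 3 presents the lower bounds. The proofs are in Appendix A, with supporting results in Appendices B and C.

## 2. A theory for screening in interaction models

Fix integers $d\ge1$ and $2\le k\le p$, and a constant $\kappa\ge1$. We make one assumption on the model.

**(A1)** At most $k$ variables are active, and $\sum_{U\ne\emptyset}|\beta_U|\le1$. The error $\varepsilon$ is independent of $X$, and $E|\varepsilon|\le1$.

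The two upper bounds only fix the scale of $Y$. The design is required to satisfy one of the next two assumptions.

**(A2)** $X$ has a positive density $\mu$ on $\mathbb R^p$ such that $\log\mu(x)+\kappa\|x\|_2^2/2$ is convex. Moreover, $P(|X_j|>u)\le2e^{-u^2/\kappa}$ for all $j$ and $u>0$.

**(A3)** $X$ takes values in $[-1,1]^p$. For all $j$ and $0<u\le1$, almost surely,

$$
u/\kappa\le P(X_j>1-u\mid X_{-j})\le\kappa u,\qquad P(X_j<-1+u\mid X_{-j})\ge u/\kappa .
$$

Assumption (A2) limits how sharply the density can peak, and it allows any number of modes. Assumption (A3) concerns only the two ends of the range.

**Example 1.** The distribution $N(0,\Sigma)$ satisfies (A2) if $\lambda_{\min}(\Sigma)\ge1/\kappa$ and $\max_j\Sigma_{jj}\le\kappa/2$. No bound on $\lambda_{\max}(\Sigma)$ is needed.

**Example 2.** Let $X=X^0+\xi$, where $X^0$ is any vector with uniformly sub-Gaussian coordinates and $\xi\sim N(0,\sigma^2I_p)$ is independent of it. Then $\mu(x)\exp\{\|x\|_2^2/(2\sigma^2)\}$ is a Laplace transform and hence log-convex. So (A2) holds with $\kappa$ independent of $p$.

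**Example 3.** Let $X$ have density $e^{-V}$ on $[-1,1]^p$, where changing one coordinate changes $V$ by a bounded amount. Then (A3) holds. This covers Markov random fields with bounded local interactions of any order. Assumption (A3) also permits an atom at the lower endpoint, as in zero-inflated measurements.

For $0<b\le1$, let

$$
S_b=\bigcup\{U:|\beta_U|\ge b\},\qquad \ell=\log(2k/b).
$$

Running times count arithmetic operations, comparisons and evaluations of elementary functions.

**Theorem 2.1.** *Suppose that (A1) holds, together with (A2) or (A3). Put $D=k$ under (A2) and $D=k^{2d+1}$ under (A3). There is a constant $C=C(d,\kappa)$ with the following property. Let $K=\exp(CkD^2\ell^3)$. The procedure below uses at most $Knp$ operations and returns a set $\hat A$ with $|\hat A|\le K$. If*

$$
n\ge\exp(CD\ell^2)\,\log p,
$$

*then $S_b\subseteq\hat A$ with probability at least $1-1/p$.*

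After screening, any estimator can be computed on $\hat A$ at a cost that does not involve $p$. When $d=2$, this includes the penalized estimators of [21]. Least squares gives the following result.

**Corollary 2.2.** *Fix $k,d,\kappa$ and $b$. In addition to the assumptions on the model and design in Theorem 2.1, suppose that $E\varepsilon=0$, that $E\varepsilon^2\le1$, and that $|\beta_U|\ge b$ whenever $U\neq\emptyset$ and $\beta_U\ne0$. Let $p\to\infty$ and $n\ge C'\log p$ for a sufficiently large constant $C'$. Then an estimator computable in $O(np)$ operations selects exactly the nonzero main effects and interactions with probability tending to one, and it satisfies $\|\hat\beta-\beta\|_1=O_P(n^{-1/2})$.*

The proof of Theorem 2.1 rests on a maximum principle. A nonconstant multilinear function cannot reach its whole range unless some active variable is near the edge of its own range. We weight the observations toward extreme values of $f$, so that nearly all the weight is covered by $k$ events of the form "$X_j$ is near its edge." Inactive variables cannot provide a short cover, because $f$ can still be extreme while they all stay away from their edges. A greedy cover must therefore use an active variable. We then condition on that variable and repeat.

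Two of these ingredients have precedents. Chen and Meka [7] used large responses to reveal relevant directions under the standard Gaussian design. Haussler [11] used greedy covering to find relevant variables.

**Parameters.** We use an inner interval $I$ and an outer interval $J=[-R,R]$.

- Under (A2), take $I=[-a,a]$, $R=3da$ and $\gamma=1/2$, where $a=\sqrt{C_0\ell}$ and $C_0=C_0(d,\kappa)$ is a large constant.
- Under (A3), take $I=[-1,1-1/(4\kappa k)]$, $R=1$ and $\gamma=(9\kappa k^2)^{-d}$.

In both cases, set

$$
\Gamma=dR^d,\qquad N=\Big\lceil\frac{8\Gamma}{\gamma b}\Big\rceil,\qquad \rho=e^{-9\kappa kR^2}N^{-k},\qquad m=\Big\lceil\frac2\gamma\log\frac4\rho\Big\rceil,
$$

$$
\omega=\frac1{4m\Gamma},\qquad \tau=\frac{\rho}{16k}\Big(\frac{\omega b}2\Big)^{2m},\qquad L=\lceil k\log(1/\tau)\rceil .
$$

Divide $J$ into $N$ closed intervals of equal length. A *cell* of $J^T$ is a product of such intervals. Let $\mathcal N$ be the finite set of functions

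$$
\Psi(y)=a_0+\sum_{l=1}^m\{a_l\cos(2l\omega y)+a_l'\sin(2l\omega y)\}
$$

whose coefficients are integer multiples of $\tau/(2m+1)$ with absolute sum at most 3. Write $E_j=\{X_j\notin I\}$, and let $\hat E$ denote a sample mean.

**Procedure.** For a set $T$ of variables, a cell $Q$ of $J^T$ and $\Psi\in\mathcal N$, build a list as follows. Start from the event $H_0=\{X_T\in Q\}$, which is the sure event if $T=\emptyset$. For $r=0,\ldots,L-1$, put

$$
j_r\in\arg\max_{j\notin T}\hat E\big[\Psi(Y)1_{H_r\cap E_j}\big],\qquad H_{r+1}=H_r\setminus E_{j_r}. \tag{2.1}
$$

Denote the list by $B(T,Q,\Psi)=\{j_0,\ldots,j_{L-1}\}$.

Now let $\mathcal T_0=\{\emptyset\}$. For $i<k$, let $\mathcal T_{i+1}$ consist of all sets $T\cup\{j\}$ such that $T\in\mathcal T_i$ and $j\in B(T,Q,\Psi)$ for some $Q$ and $\Psi$. The output $\hat A$ is the union of the sets in $\mathcal T_0,\ldots,\mathcal T_k$.

The procedure uses only $k,d,\kappa,b$ and the knowledge of which design assumption holds. Its constants are far too large for practical use. Its purpose is to settle the dependence on $p$.

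**Remark 2.1.** Independence of the error matters. Let $(y,x)$ be a noisy parity sample, so that $x$ is uniform on $\{\pm1\}^p$, $y=\pm1$ and $E(y\mid x)=\theta x^U$. Draw each $X_j$ from the density $(1+x_ju)/2$ on $[-1,1]$. Then $X$ is uniform on the cube and $E(y\mid X)=\theta X^U$. A version of Theorem 2.1 that assumed only $E(\varepsilon\mid X)=0$ would therefore solve noisy sparse parity in nearly linear time.

## 3. The conditions on the design and the sample size

We use the statistical query model of Kearns [15]. An algorithm adaptively chooses functions $h$ with values in $[-1,1]$. For each one, it receives an arbitrary number within a *tolerance* $\tau$ of $Eh(Y,X)$. Sample means attain this tolerance for polynomially many fixed queries when $n$ is of order $\tau^{-2}\log p$.

The proof of Theorem 2.1 uses only the accuracy of the means in (2.1). Our procedure is therefore a statistical query algorithm with at most $Kp$ queries and tolerance $\exp(-CD\ell^2)$.

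In the results below, $k$ active covariates occupy unknown positions among the $p$ coordinates. The other covariates are i.i.d. from a distribution $\nu$ and independent of everything else. An algorithm *screens* this model if, for every placement and all admissible answers, it returns with probability at least $2/3$ a set of at most $p/2$ variables that contains the active ones.

**Theorem 3.1.** *Let $\Omega\subset[-1,1]$ be a finite set of rational numbers containing $-1$ and $1$, and let $t\ge1$. There exist an integer $k$, a strongly hierarchical multilinear $f$ with $k$ nonzero main effects, and a distribution giving positive mass to every point of $\Omega^k$, such that any $t$ covariates are i.i.d. uniform on $\Omega$ and jointly independent of $f(X)$.*

*If $\varepsilon\sim N(0,1)$ and $\nu$ is uniform on $\Omega$, then screening this model with tolerance $\tau$ requires at least $c\tau^2p^{t+1}$ queries, where $c=c(\Omega,t)>0$.*

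This design satisfies both lower bounds in (A3). It fails only the upper bound, because the upper endpoint is an atom. For $\Omega=\{-1,0,1\}$ and independent covariates, the squared response reveals every active variable, as in [2]. The difficulty in Theorem 3.1 is thus caused by dependence, and hierarchy does not remove it.

The next result concerns the sample size for continuous designs.

**Theorem 3.2.** *Fix $d\ge2$. Let $f(x)=s^{-1}\sum_{i=1}^sx^{U_i}$ for disjoint sets $U_i$ of size $d$, so that $k=ds$, and let $\varepsilon\sim N(0,1/s)$. There are positive constants $\kappa,c,s_0$, depending only on $d$, such that the following hold for every $s\ge s_0$.*

*(i) For some design satisfying (A3), screening with tolerance $e^{-cs}$ requires at least $c_sp^d$ queries, where $c_s>0$ does not depend on $p$.*

*(ii) If $d=2$, the same is true for some design satisfying (A2).*

By part (i), the exhaustive order $p^d$ cannot be improved until the tolerance is exponentially small in $k$. For the model in part (ii), our procedure with $b=1/s$ uses $O(p)$ queries of tolerance $\exp(-Ck\log^2k)$, whereas tolerance $\exp(-ck)$ requires order $p^2$ queries. Under (A2), the exponent is therefore optimal up to the factor $\log^2k$.

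Under (A3), a gap remains between the exponents $k$ and $k^{2d+1}\log^2k$. Both lower bounds apply to statistical query algorithms only.

## Appendix A: Proofs of the main results

We write $\operatorname{osc}_Ag=\max_Ag-\min_Ag$. The constants $c$ and $C$ may change from line to line.

### A.1. Proof of Theorem 2.1

Let $S$ be a set of exactly $k$ variables that contains the active ones.

*Step 1. The sizes of the parameters.* Note that $\ell\ge1$. Under (A2), the definitions give

$$
m\le CC_0k\ell,\qquad \log(1/\tau)\le CC_0^2k\ell^2,\qquad L\le CC_0^2e^{4\ell},
$$

where $C$ does not depend on $C_0\ge1$. We may therefore fix $C_0$ so large that

$$
4(k+L)e^{-a^2/\kappa}\le1. \tag{A.1}
$$

Under either design assumption, we now have

$$
\log N\le C\ell,\qquad m\le CD\ell,\qquad \log(1/\tau)\le CD\ell^2,\qquad \log|\mathcal N|\le CD^2\ell^3 .
$$

Also $|\mathcal T_i|\le(N^k|\mathcal N|L)^i$, and one list costs $O\{(L+m)np\}$ operations. This proves the bounds on $|\hat A|$ and on the running time.

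Whatever the data, each function averaged in (2.1) belongs to a fixed family with at most $|\mathcal N|N^kp^{k+L+1}$ members. All of them take values in $[-3,3]$. By Hoeffding's inequality and the assumption on $n$, with probability at least $1-1/p$, all their sample means are within $\tau$ of their expectations. We work on this event.

It suffices to prove the following claim.

> If $T\subseteq S$ and $S_b\not\subseteq T$, then some list $B(T,Q,\Psi)$ contains a variable in $S\setminus T$.

Indeed, starting from $T=\emptyset$ and applying the claim at most $k$ times, we reach a member of some $\mathcal T_i$ that contains $S_b$. Fix such a set $T$.

*Step 2. The choice of a cell.* Take $j\in S_b\setminus T$. The mean square of $\partial_jf$ over $\{\pm1\}^S$ equals $\sum_{U\ni j}\beta_U^2\ge b^2$. Hence $|\partial_jf|\ge b$ at some vertex. Let $z_T$ be the restriction of this vertex to $T$, and put

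$$
g=f(z_T,\cdot),\qquad \Delta=\tfrac12\operatorname{osc}_{J^{S\setminus T}}g\ \ge\ b .
$$

Let $y_0$ be the midpoint of the range of $g$ on $I^{S\setminus T}$. By Lemma B.1, $|g-y_0|\le(1-\gamma)\Delta$ on $I^{S\setminus T}$. A multilinear function attains its extremes at vertices, so $|g-y_0|\ge\Delta$ at some vertex $z'$ of $J^{S\setminus T}$.

Let $Q$ and $Q'$ be cells containing $z_T$ and $z'$. On $J^S$, the function $f$ is Lipschitz for $\|\cdot\|_\infty$ with constant $dR^{d-1}$. Moving each coordinate by at most $2R/N$ thus changes $f$ by at most $2\Gamma/N\le\gamma\Delta/4$. Consequently,

$$
\begin{aligned}
|f-y_0|&\le(1-3\gamma/4)\Delta&&\text{on }Q\times I^{S\setminus T},\\
|f-y_0|&\ge(1-\gamma/4)\Delta&&\text{on }Q\times Q'.
\end{aligned} \tag{A.2}
$$

*Step 3. The choice of a weight.* Define

$$
w(x)=\sin^{2m}\{\omega(f(x)-y_0)\},\qquad v=\sin^{2m}\{\omega(1-\gamma/4)\Delta\}.
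$$

On $J^S$ we have $\omega|f-y_0|\le2\omega\Gamma\le1$. On $(0,1]$, the function $u^{-1}\sin^2u$ is increasing and $\sin u\ge4u/5$. Moreover,

$$
\Big(\frac{1-3\gamma/4}{1-\gamma/4}\Big)^m\le(1-\gamma/2)^m\le\rho/4 .
$$

It follows that $v\ge(\omega b/2)^{2m}$, and (A.2) gives

$$
w\le\frac{\rho v}4\ \text{ on }Q\times I^{S\setminus T},\qquad w\ge v\ \text{ on }Q\times Q',\qquad \tau\le\frac{\rho v}{16k}. \tag{A.3}
$$

We next express $w$ through the response. Write $\sin^{2m}u=\sum_{|l|\le m}c_le^{2\mathrm ilu}$, where $c_l=c_{-l}$ is real and $\sum|c_l|=1$. Let $\varphi$ be the characteristic function of $\varepsilon$. Since $|\varphi(u)-1|\le|u|$ and $2m\omega\le1/2$, we have $|\varphi(2l\omega)|\ge1/2$ for $|l|\le m$. The function

$$
\Psi^*(y)=\sum_{|l|\le m}\frac{c_l\,e^{2\mathrm il\omega(y-y_0)}}{\varphi(2l\omega)}
$$

is real, and independence of the error gives $E\{\Psi^*(Y)\mid X\}=w(X)$.

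In the basis of sines and cosines, the coefficients of $\Psi^*$ have absolute sum at most $2\sqrt2<3$. Rounding them toward zero gives $\Psi\in\mathcal N$ with $\|\Psi-\Psi^*\|_\infty\le\tau$. From now on, consider the list $B(T,Q,\Psi)$.

*Step 4. The covering inequality.* For an event $H$ determined by $X$, put $W(H)=E\{w(X)1_H\}$, and write $W_r=W(H_r)$. Each mean in (2.1) is within $2\tau$ of $W(H_r\cap E_j)$.

If $H_r$ occurs and none of the events $E_j$ with $j\in S\setminus T$ occurs, then $X_S\in Q\times I^{S\setminus T}$. By (A.3),

$$
W_r\le\frac{\rho v}4+\sum_{j\in S\setminus T}W(H_r\cap E_j).
$$

The greedy choice therefore satisfies

$$
W(H_r\cap E_{j_r})\ \ge\ \frac{W_r-\rho v/4}k-4\tau\ \ge\ \frac{W_r-\rho v/2}k. \tag{A.4}
$$

*Step 5. The claim under (A2).* By (A.4),

$$
W_{r+1}-\rho v/2\le(1-1/k)(W_r-\rho v/2).
$$

Since $W_0\le1$, we obtain $W_L\le\rho v/2+e^{-L/k}\le\rho v/2+\tau<\rho v$.

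Suppose that the list contains no variable in $S$. By (A.1) and Lemma B.2,

$$
P(X_S\in Q\times Q',\ X_{j_r}\in I\text{ for all }r<L)\ge e^{-9\kappa kR^2}(2R/N)^k\ge\rho .
$$

This event is contained in $H_L$, and $w\ge v$ on it. Hence $W_L\ge\rho v$, a contradiction. The list avoids $T$ by construction, so it meets $S\setminus T$.

*Step 6. The claim under (A3).* Here $Q\times Q'$ is a corner cell of $[-1,1]^S$. Applying the lower bounds in (A3) one coordinate at a time shows that its probability is at least $\{2/(\kappa N)\}^k\ge\rho$. Hence $W_0\ge\rho v>0$, and (A.4) gives

$$
W(H_0\cap E_{j_0})\ge W_0/(2k).
$$

If $j\notin S$, then $w(X)1_{H_0}$ is a function of $X_{-j}$. The upper bound in (A3) then gives $W(H_0\cap E_j)\le W_0/(4k)$. Therefore $j_0\in S\setminus T$. ∎

### A.2. Proof of Corollary 2.2

Screen with half of the sample. On the other half, regress $Y$ on all monomials $X^U$ with $U\subseteq\hat A$ and $|U|\le d$. Set to zero each estimated coefficient, other than the intercept, whose absolute value is below $b/2$. Since $|\hat A|\le K$, the total cost is $O(np)$.

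Condition on the first half, and suppose that $\hat A$ contains all active variables. Let $g$ be a multilinear polynomial in $x_{\hat A}$ whose coefficient vector has Euclidean norm one. Then $|g|\ge1$ at some vertex of $[-1,1]^{\hat A}$. Hence $|g|\ge1/2$ on a corner cube whose side depends only on $K$.

This cube has probability at least $c(K,\kappa)>0$. Under (A2), this follows from Lemma B.2 with $B=\emptyset$ and $a=R$ large. Under (A3), it follows as in Step 6 above. The population Gram matrix of the monomials thus has its smallest eigenvalue bounded away from zero, uniformly in $p$.

The number of monomials and their fourth moments are bounded. By Chebyshev's inequality, the sample Gram matrix differs from the population matrix by $O_P(n^{-1/2})$, and each sample mean of $\varepsilon X^U$ is $O_P(n^{-1/2})$. The least squares error is therefore $O_P(n^{-1/2})$, and both assertions follow. ∎

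### A.3. Proof of Theorem 3.1

Let $\mathcal F_t$ be the linear span of the functions on $\Omega^r$ that depend on at most $t$ coordinates, and let $u$ be the uniform distribution. For signed measures, write $\mu\sim\mu'$ if their integrals agree on $\mathcal F_t$. This relation is preserved by tensor products.

Call $E\subseteq\Omega^r$ *rich* if both of the following hold:

- some probability measure $\mu\sim u$ has support exactly $E$;
- no nonzero member of $\mathcal F_t$ vanishes on $E$.

We shall construct $f$ so that all its level sets are rich.

*Step 1. Supersets and products.* Let $E$ be rich. By the second property, the evaluations at points of $E$ span the dual of $\mathcal F_t$. So every signed measure is equivalent to one supported in $E$. Together with the first property, this gives the following fact.

> (∗) If $\alpha$ has total mass zero and $|c|$ is small enough, then $u+c\alpha$ is equivalent to a probability measure with support exactly $E$.

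Let $E'\supseteq E$, and let $\lambda$ be uniform on $E'$. For small $c>0$, take $\mu_c\sim u+c(u-\lambda)$ as in (∗). Then $(\mu_c+c\lambda)/(1+c)\sim u$ has support $E'$. Hence supersets of rich sets are rich.

Products of rich sets are also rich. For the first property, use the product measure. For the second, apply the vanishing property to one factor at a time.

*Step 2. Hiding one prescribed block.* Let $E^+,E^-\subseteq\Omega^r$ be rich. We show that the following holds for all sufficiently large $M$. For every $x^*\in\Omega^r$ and all $G_2,\ldots,G_M\in\{E^+,E^-\}$, the union $E$ of all block permutations of

$$
\{x^*\}\times G_2\times\cdots\times G_M
$$

is rich.

Put $\alpha=\delta_{x^*}-u$. By (∗), for $|c|\le c_0$ there are probability measures $\mu_c^\pm\sim u+c\alpha$ with supports $E^\pm$. There are finitely many choices of $x^*$, so one $c_0>0$ serves for all of them.

We need a finitely supported random variable $\xi\in[0,c_0]$ such that

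$$
\binom{M-1}iE\xi^i=1,\qquad i=0,\ldots,t. \tag{A.5}
$$

If $\eta$ is standard exponential, then $(\eta,\ldots,\eta^t)$ has mean $(1!,\ldots,t!)$ and is not concentrated on a hyperplane. This mean is therefore interior to the convex hull of the curve $\{(y,\ldots,y^t):y\ge0\}$. Hence it is interior to the hull of finitely many points of the curve.

Since $(M-1)^i/\binom{M-1}i\to i!$, for large $M$ these numbers are the first $t$ moments of a variable $\eta'$ supported on the corresponding finite set of values $y$. Then $\xi=\eta'/(M-1)$ satisfies (A.5), and it lies in $[0,c_0]$ for large $M$.

Now draw $\xi$ and set the first block to $x^*$. Draw the other blocks independently from $\mu^+_{-\xi}$ or $\mu^-_{-\xi}$, according to $G_2,\ldots,G_M$. Finally, permute the blocks uniformly at random. The resulting distribution has support $E$ and is equivalent to the symmetrization of

$$
E\big[(u+\alpha)\otimes(u-\xi\alpha)^{\otimes(M-1)}\big].
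$$

Expand this product. For $1\le i\le t$, the terms with $i$ factors $\alpha$ have total coefficient

$$
\binom{M-1}iE(-\xi)^i+\binom{M-1}{i-1}E(-\xi)^{i-1}=0,
$$

so they cancel after symmetrization. Terms with more than $t$ factors $\alpha$ vanish on $\mathcal F_t$, because $\alpha$ has mass zero. The distribution is thus equivalent to the uniform one.

For the second property, suppose that a nonzero $\phi\in\mathcal F_t$ vanishes on $E$. Take its Hoeffding decomposition $\phi=\sum_{|A|\le t}\phi_A$ over blocks, and choose a maximal $A$ with $\phi_A\ne0$. For $M>t$, some permutation places $x^*$ outside $A$. Fix the blocks outside $A$ at values allowed by this permutation.

The remaining function vanishes on a product of rich sets, so it is identically zero. By maximality of $A$, its top Hoeffding component is $\phi_A$. This contradiction shows that $E$ is rich.

*Step 3. A function whose two extreme sets are rich.* Apply Step 2 with $E^\pm=\Omega$ and $x^*=-1$. For some $r_1\ge2$, the rows in $\Omega^{r_1}$ that contain an entry $-1$ form a rich set.

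Apply Step 2 again with $E^\pm=\Omega^{r_1}$ and $x^*=(1,\ldots,1)$. For some $r_2$, the $r_2\times r_1$ arrays that contain a row of ones form a rich set. Define

$$
g(x)=1-\prod_{i=1}^{r_2}\Big(1-\prod_{j=1}^{r_1}\frac{1+x_{ij}}2\Big)\in[0,1].
$$

We have $g=1$ if some row consists of ones, and $g=0$ if every row contains $-1$. By Step 1, the sets $E^+=\{g=1\}$ and $E^-=\{g=0\}$ are rich.

Each of the $r_2$ factors has all its multilinear coefficients nonzero, and the factors involve disjoint variables. So every nonempty set of variables has a nonzero coefficient in $g$.

*Step 4. A function whose level sets are all rich.* The values of $g$ are multiples of $1/q$ for some integer $q$. Take $M$ from Step 2 for the sets $E^\pm$ just defined, and put

$$
f(x)=\sum_{i=1}^{q^2M}g(x^{(i)}),
$$

where the $x^{(i)}$ are disjoint blocks of variables. This function is strongly hierarchical, and all its main effects are nonzero. It can be rescaled to satisfy (A1).

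Any $q$ blocks with a common value $y\in(0,1)$ have the same sum as $qy$ blocks of value 1 and $q(1-y)$ blocks of value 0. By repeated replacement, every value of $f$ is attained at a point with fewer than $q^2$ blocks outside $E^+\cup E^-$.

Divide the blocks into $q^2$ groups of size $M$, with at most one such exceptional block in each group. The level set then contains a product over the groups. Each factor is either a product of sets $E^\pm$ or a set of the form in Step 2. Hence every level set is rich.

*Step 5. The design.* On each level set, choose a probability measure that is equivalent to the uniform distribution and has exactly that support. Average these measures. The average has full support, and given $f(X)$, any $t$ coordinates are i.i.d. uniform. This proves the first assertion.

The same conditional uniformity holds given $Y$. The density of $(Y,X_1,\ldots,X_k)$ with respect to $P_Y\otimes\nu^{\otimes k}$ is at most $|\Omega|^k$. Lemma B.3 with $P_*=P$ gives the bound on the number of queries. ∎

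### A.4. Proof of Theorem 3.2(i)

Constants in this proof depend only on $d$, and $s$ is large. Let $\nu$ be uniform on $[-1,1]$ and let $\lambda=\nu^{\otimes k}$. Write

$$
F=\sum_{i=1}^sX^{U_i}=\sum_{i=1}^s\chi_ir_i,\qquad r_i=|X^{U_i}|,\quad\chi_i\in\{\pm1\}.
$$

We shall tilt the signs so that $F$ is almost independent of the magnitudes. Define

$$
\psi_r(\theta)=\sum_i\log\cosh(\theta r_i),\qquad \mathcal I_r(z)=\max_{|\theta|\le1}\{\theta z-\psi_r(\theta)\}.
$$

The function $\mathcal I_r(z)$ is 1-Lipschitz in $z$ and in each $r_i$, and $0\le\mathcal I_r(z)\le|z|$.

*Step 1. A local limit estimate.* Under $\lambda$, the variable $r_1$ has a density. By continuity and the Riemann–Lebesgue lemma, $E\sin^2(\xi r_1)$ is bounded away from zero for $|\xi|\ge1$. So for some $c_1>0$,

$$
\sup_{|\xi|\ge1}E\exp\{-\sin^2(\xi r_1)/5\}\le e^{-3c_1}.
$$

Put $\eta=e^{-c_1s}$ and $c_0=3^{-d}/8$, so that $Er_1^2=8c_0$. Let $\mathcal R$ be the set of vectors $r$ such that

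$$
\sum_ir_i^2\ge4c_0s,\qquad \int_{|\xi|\ge1}\exp\Big\{-\frac15\sum_i\sin^2(\xi r_i)-\frac{\eta^2\xi^2}2\Big\}\,d\xi\le\frac1s .
$$

The integral has expectation at most $3e^{-2c_1s}$. Hoeffding's and Markov's inequalities give $\lambda(r\notin\mathcal R)\le e^{-cs}$.

Let $\zeta\sim N(0,1)$ be independent of $X\sim\lambda$, and let $g_r$ be the conditional density of $F+\eta\zeta$ given $r$. We claim that

$$
g_r(z)\asymp s^{-1/2}e^{-\mathcal I_r(z)}\qquad\text{for }r\in\mathcal R,\ |z|\le2c_0s. \tag{A.6}
$$

Since $\psi_r'(1)\ge\frac34\sum r_i^2\ge3c_0s$, there is $\theta\in[-1,1]$ with $\psi_r'(\theta)=z$. Exponential tilting by $\theta$ gives

$$
g_r(z)=\exp\{-\mathcal I_r(z)+\theta^2\eta^2/2\}\,\tilde g(z).
$$

Here $\tilde g$ is the density of $\tilde F+\eta\zeta+\theta\eta^2$, and $\tilde F$ is a sum of independent terms $\pm r_i$ with total mean $z$ and variance $V=\psi_r''(\theta)\asymp s$. The characteristic function of the $i$th term has modulus

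$$
\{1-\operatorname{sech}^2(\theta r_i)\sin^2(\xi r_i)\}^{1/2}\le\exp\{-\sin^2(\xi r_i)/5\}.
$$

In the Fourier inversion formula for $\tilde g(z)$, the range $|\xi|\ge1$ therefore contributes at most $1/s$. On $|\xi|\le1$, the integrand has modulus at most $e^{-cs\xi^2}$. After the substitution $\xi=y/\sqrt V$, it converges to $e^{-y^2/2}$ uniformly in $r$ and $z$, because the summands are bounded. Thus $\tilde g(z)=\{1+o(1)\}(2\pi V)^{-1/2}$, which proves (A.6).

*Step 2. A distribution with exact independence.* Define $P_*$ as follows. Draw the magnitudes $|X_j|$ as under $\lambda$. Independently, draw $Z$ from the density $\pi(z)\propto e^{-z^2/s}$ on $|z|\le2c_0s$. If $r\in\mathcal R$, draw the signs from their conditional distribution under $\lambda$ given the magnitudes and $F+\eta\zeta=Z$. Otherwise draw them uniformly. Set $Y=Z/s+\varepsilon$.

The magnitudes are independent of $Y$, and the conditioning affects the signs only through $\chi_1,\ldots,\chi_s$. A set of $d-1$ coordinates contains no complete block. So any $d-1$ coordinates are i.i.d. from $\nu$ and independent of $Y$. Also, $P_*$ has density at most $2^s$ with respect to $P_Y\otimes\lambda$, where $P_Y$ is the distribution of $Y$ under $P_*$.

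On $\{r\in\mathcal R\}$, put $\zeta=(Z-F)/\eta$. The pair $(X,\zeta)$ has density $(\pi/g_r)(F+\eta\zeta)$ with respect to $\lambda\otimes N(0,1)$. By (A.6),

$$
(\pi/g_r)(z)\asymp\exp\{\mathcal I_r(z)-z^2/s\}\le e^s,\qquad|z|\le2c_0s. \tag{A.7}
$$

Hence $P_*(r\in\mathcal R,\,|\zeta|>s)\le Ce^{s-s^2/2}$. It follows that $|F-Z|\le s\eta$ except with probability $e^{-cs}$.

This has two consequences. Replacing $Y$ by $F/s+\varepsilon$ changes the distribution of $(Y,X)$ by at most $e^{-cs}$ in total variation. In addition, the set

$$
\mathcal G=\{r\in\mathcal R,\ |F|\le c_0s\}
$$

has $P_*$-probability at least $1-e^{-cs}$.

*Step 3. A design satisfying (A3).* Let $\mu_*$ be the density of $X$ under $P_*$ with respect to $\lambda$, and put $\Theta=\mathcal I_r(F)-F^2/s$. The exponent in (A.7) is 2-Lipschitz in $z$. Averaging over $\zeta$ gives $\mu_*\asymp e^\Theta$ on $\mathcal G$.

Define the design density $\mu$ by taking $\mu_*$ on $\mathcal G$, taking $e^\Theta$ off $\mathcal G$, and normalizing. Changing one coordinate changes $\Theta$ by at most 7. So the conditional density of each coordinate given the others lies between two positive constants, and (A3) holds.

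It remains to bound the mass off $\mathcal G$. The function $\theta F-\psi_r(\theta)$ is $2s$-Lipschitz in $\theta$, so

$$
e^{\mathcal I_r(F)}\le e^2\sum_{i=-s}^s\exp\{(i/s)F-\psi_r(i/s)\}.
$$

Under $\lambda$, each summand has conditional mean one given $r$. Therefore

$$
\int_{\mathcal G^c}e^\Theta\,d\lambda\le e^2(2s+1)\big\{\lambda(r\notin\mathcal R)+e^{-c_0^2s}\big\}\le e^{-cs}.
$$

The regression model with design $\mu$ is thus within $e^{-cs}$ of $P_*$ in total variation. After decreasing $c$, Lemma B.3 with $t=d-1$ completes the proof. ∎

### A.5. Proof of Theorem 3.2(ii)

Let $\nu=N(0,1)$ and $\lambda=\nu^{\otimes2s}$. Split the active covariates into $X',X''\in\mathbb R^s$, and put

$$
A_1=\|X'\|_2^2/s,\qquad A_2=\|X''\|_2^2/s,\qquad F=\langle X',X''\rangle/s=f(X).
$$

*Step 1. The design.* Under $\lambda$, the conditional density of $F$ given $(A_1,A_2)$ is

$$
g_r(z)=\frac{\alpha_s}r\Big(1-\frac{z^2}{r^2}\Big)_+^{(s-3)/2},\qquad r=\sqrt{A_1A_2},
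$$

where $\alpha_s$ is a normalizing constant. Let

$$
\mathcal G=[\tfrac12,2]^2\times[-\tfrac18,\tfrac18],\qquad \mathcal G'=[\tfrac13,3]^2\times[-\tfrac14,\tfrac14].
$$

We identify these boxes with the corresponding events for $(A_1,A_2,F)$. Fix a smooth function $\chi:\mathbb R^3\to[0,1]$ that equals one on $\mathcal G$ and vanishes off $\mathcal G'$. On $\mathcal G'$, put $\Phi=g_1(F)/g_r(F)$. Define the design by $d\mu\propto\Phi^\chi\,d\lambda$, with $\Phi^\chi=1$ off $\mathcal G'$.

On $\mathcal G'$ we have $|F|/r\le3/4$. Hence $\chi\log\Phi=sH(A_1,A_2,F)$, where $H$ is supported in $\mathcal G'$ and its first two derivatives are bounded uniformly in $s$. On $\mathcal G'$, the functions $A_1,A_2,F$ have gradients of norm $O(s^{-1/2})$ and Hessians of operator norm at most $2/s$. By the chain rule, the Hessian of the log-density of $\mu$ is bounded by an absolute constant.

Under the measure $\Phi1_{\mathcal G'}\lambda$, the triple $(A_1,A_2,F)$ has the distribution $\lambda_{A_1,A_2}\otimes g_1$ restricted to $\mathcal G'$. By the standard tail bounds for chi-square variables and spherical caps, both $\lambda$ and $\lambda_{A_1,A_2}\otimes g_1$ give mass at most $e^{-cs}$ to $\mathcal G^c$. Since $\Phi^\chi\le1+\Phi1_{\mathcal G'}$, the normalizing constant of $\mu$ is $1+O(e^{-cs})$, and $\mu(\mathcal G^c)=O(e^{-cs})$.

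The same inequality and rotation invariance show that, for large $s$, the distributions of $X'$ and $X''$ under $\mu$ are each at most $4\nu^{\otimes s}$. Thus (A2) holds with an absolute constant $\kappa$.

*Step 2. A distribution with exact independence.* Define $P_*$ as follows. Draw $(A_1,A_2)$ as under $\lambda$. Independently, draw $Z$ from $g_1$ conditioned on $[-1/8,1/8]$, and set $Y=Z+\varepsilon$. If $(A_1,A_2)\in[1/2,2]^2$, draw $X$ from $\lambda$ given $A_1$, $A_2$ and $F=Z$. Otherwise draw it from $\lambda$ given $A_1$ and $A_2$ only.

Given $(Y,A_1,A_2)$, each of $X'$ and $X''$ is uniform on its sphere. Each is therefore standard Gaussian and, taken separately, independent of $Y$.

On $\mathcal G$, the distribution $P_*$ and the regression model with design $\mu$ have proportional densities, with ratio $1+O(e^{-cs})$. Their total variation distance is therefore $O(e^{-cs})$.

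Finally, $Z$ is bounded and $\Phi$ is bounded on $\mathcal G$. So the density of $P_*$ with respect to $P_Y\otimes\lambda$ is at most $C_se^{C_s|y|}$, which is square integrable. After decreasing $c$, Lemma B.3 with $t=1$ completes the proof. ∎

## Appendix B: Some auxiliary results

### B.1. A quantitative maximum principle

**Lemma B.1.** *Let $I,J,\gamma$ be given by either choice in Section 2. If $g$ is a multilinear polynomial of degree at most $d$ in $r\le k$ variables, then*

$$
\operatorname{osc}_{I^r}g\le(1-\gamma)\operatorname{osc}_{J^r}g .
$$

*Proof.* Write $2\Delta=\operatorname{osc}_{J^r}g$.

For the first choice, fix $x\in I^r$, and let $y_0$ be the midpoint of the range of $g$ on $J^r$. The polynomial $P(u)=g(3d\,u\,x)-y_0$ has degree at most $d$, and $|P|\le\Delta$ on $[-1,1]$. By Bernstein's inequality,

$$
|g(x)-g(0)|\le\int_0^{1/(3d)}\frac{d\cdot\Delta}{\sqrt{1-u^2}}\,\mathrm du\le\frac\Delta2 .
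$$

Hence $\operatorname{osc}_{I^r}g\le\Delta$, as required.

For the second choice, put $\delta=1/(4\kappa k)$. Let $h$ be multilinear, of degree at most $d$, and nonnegative on $[-1,1]^r$. For $x\in I^r$, put $\eta_j=\delta(1+x_j)/2$. If $\sigma$ is a uniform vector of signs, then the point $x^\sigma=(x_j+\sigma_j\eta_j)_j$ lies in the cube. Multilinearity gives

$$
Eh(x^\sigma)=h(x),\qquad E\{\sigma^Uh(x^\sigma)\}=\eta^U\partial_Uh(x).
$$

Since $h\ge0$, it follows that $\eta^U|\partial_Uh(x)|\le h(x)$. Taylor's formula at $x$ now yields

$$
h(-1,\ldots,-1)\le h(x)\sum_{|U|\le d}(2/\delta)^{|U|}\le h(x)(1+2k/\delta)^d\le h(x)/\gamma .
$$

Apply this to $\max_{J^r}g-g$ at $x\in I^r$, and to $g-\min_{J^r}g$ at $x'\in I^r$. Adding the two inequalities gives

$$
2\gamma\Delta\le2\Delta-\{g(x)-g(x')\}.\qquad∎
$$

### B.2. A lower bound for the density

**Lemma B.2.** *Suppose that (A2) holds. Let $S$ and $B$ be disjoint, with $|S|=k\ge1$. Let $1\le a\le R$ satisfy $4(k+|B|)e^{-a^2/\kappa}\le1$. Then the measure*

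$$
P(X_S\in\cdot\,,\ |X_j|\le a\text{ for all }j\in B)
$$

*has density at least $e^{-9\kappa kR^2}$ on $[-R,R]^S$.*

*Proof.* The density $h$ is obtained by integrating $\mu$ over a fixed set of values of the other coordinates. By Hölder's inequality, $\log h(y)+\kappa\|y\|_2^2/2$ is convex. It is finite almost everywhere, and hence everywhere.

The tail bound in (A2) gives $\int_{[-a,a]^S}h\ge1/2$. So $h(y_0)\ge h_0:=\frac12(2a)^{-k}$ at some $y_0\in[-a,a]^S$. By convexity, there is a vector $z$ such that

$$
h(y)\ge h_0\exp\{\langle z,y-y_0\rangle-\kappa\|y-y_0\|_2^2/2\}\qquad\text{for all }y .
$$

Integrating and using $\int h\le1$, we obtain $\exp\{\|z\|_2^2/(2\kappa)\}\le\kappa^{k/2}/h_0$. Also,

$$
\langle z,y-y_0\rangle\ge-\|z\|_2^2/(2\kappa)-\kappa\|y-y_0\|_2^2/2 .
$$

For $y\in[-R,R]^S$, these inequalities give

$$
h(y)\ge h_0^2\,\kappa^{-k/2}e^{-4\kappa kR^2}\ge e^{-9\kappa kR^2}.\qquad∎
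$$

### B.3. A bound for statistical queries

The next lemma is a form of the orthogonality argument of Blum et al. [5]. Joshi, Misiakiewicz and Srebro [13] give related bounds for sparse functions under product designs.

**Lemma B.3.** *Let $P$ be the distribution of $(Y,X_1,\ldots,X_k)$ in a model with $k\ge2$ active variables. Suppose that $P$ is within $\tau/4$ in total variation of a distribution $P_*$ with the following properties:*

- *under $P_*$, $(Y,X_T)$ has distribution $P_Y\otimes\nu^{\otimes T}$ whenever $|T|\le t$;*
- *$P_*$ has a square integrable density $\Lambda$ with respect to $P_Y\otimes\nu^{\otimes k}$.*

*Then screening with tolerance $\tau$ requires at least $\tau^2(p/k)^{t+1}/(10\|\Lambda\|_2^2)$ queries.*

*Proof.* Let $P_0=P_Y\otimes\nu^{\otimes p}$. Place the active variables by a uniformly random injection $\iota$ with image $S$. Let $P_\iota$ and $P_{*,\iota}$ be the resulting distributions of $(Y,X)$.

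For a query $h$, take the Hoeffding decomposition $h=\sum_Th_T$ in $X$ for each fixed $Y$. The components are orthogonal in $L^2(P_0)$, and $\sum_T\|h_T\|_2^2\le1$. Under $P_{*,\iota}$, the component $h_\emptyset$ has mean $P_0h$. Every other $h_T$ has mean zero unless $T\subseteq S$ and $|T|>t$. By the Cauchy–Schwarz inequality,

$$
E_\iota(P_{*,\iota}h-P_0h)^2\le\|\Lambda\|_2^2\sum_{|T|>t}\|h_T\|_2^2\,\Pr(T\subseteq S)\le\|\Lambda\|_2^2(k/p)^{t+1}.
$$

Also $|P_\iota h-P_{*,\iota}h|\le\tau/2$. Hence $P_0h$ is an admissible answer except with probability at most $\epsilon=4\tau^{-2}\|\Lambda\|_2^2(k/p)^{t+1}$.

Answer $P_0h$ whenever this is admissible. If the algorithm makes at most $q$ queries, then with probability at least $1-q\epsilon$ its run coincides with the run in which every answer is $P_0h$. The output of that run is independent of $S$. If it has at most $p/2$ elements, it contains $S$ with probability at most $2^{-k}\le1/4$.

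Screening therefore requires $q\epsilon\ge2/3-1/4$, which gives the stated bound. ∎

## Appendix C: Standard facts used in the proofs

**Bernstein's inequality.** If a real polynomial $P$ of degree at most $d$ satisfies $|P|\le1$ on $[-1,1]$, then $|P'(u)|\le d/\sqrt{1-u^2}$ for $|u|<1$.

**Hoeffding's inequality.** The mean of $n$ independent variables, each taking values in an interval of length $A$, differs from its expectation by more than $\tau$ with probability at most $2\exp(-2n\tau^2/A^2)$.

**The Hoeffding decomposition.** Under a product measure, every square integrable function has a unique orthogonal expansion $h=\sum_Th_T$, where $h_T$ depends only on the coordinates in $T$ and has mean zero in each of them.

## References

[1] Andoni, A., Dudeja, R., Hsu, D. and Vodrahalli, K. (2019). Attribute-efficient learning of monomials over highly-correlated variables. In *Proc. ALT*.

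[2] Andoni, A., Panigrahy, R., Valiant, G. and Zhang, L. (2014). Learning sparse polynomial functions. In *Proc. SODA*.

[3] Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional dependence. *Ann. Statist.* **49**.

[4] Bickel, P.J., Ritov, Y. and Tsybakov, A.B. (2010). Hierarchical selection of variables in sparse high-dimensional regression. *Inst. Math. Stat. Collect.* **6** 56–69.

[5] Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proc. STOC*.

[6] Chandrasekaran, G. and Klivans, A. (2025). Learning juntas under Markov random fields. Preprint.

[7] Chen, S. and Meka, R. (2020). Learning polynomials of few relevant dimensions. arXiv:2004.13748.

[8] Fan, Y., Kong, Y., Li, D. and Lv, J. (2016). Interaction pursuit with feature screening and selection. arXiv:1605.08933.

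[9] Hall, P. and Xue, J.-H. (2014). On selecting interacting features from high-dimensional data. *Comput. Statist. Data Anal.* **71** 694–708.

[10] Hao, N. and Zhang, H.H. (2014). Interaction screening for ultrahigh-dimensional data. *J. Amer. Statist. Assoc.* **109** 1285–1301.

[11] Haussler, D. (1988). Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence* **36**.

[12] Jiang, B. and Liu, J.S. (2014). Variable selection for general index models via sliced inverse regression. *Ann. Statist.* **42**.

[13] Joshi, N., Misiakiewicz, T. and Srebro, N. (2024). On the complexity of learning sparse functions with statistical and gradient queries. In *Proc. NeurIPS*.

[14] Kalai, A.T., Samorodnitsky, A. and Teng, S.-H. (2009). Learning and smoothed analysis. In *Proc. FOCS*.

[15] Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* **45**.

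[16] She, Y., Wang, Z. and Jiang, H. (2018). Group regularized estimation under structural hierarchy. *J. Amer. Statist. Assoc.* **113**. arXiv:1411.4691.

[17] Thanei, G.-A., Meinshausen, N. and Shah, R.D. (2018). The xyz algorithm for fast interaction search in high-dimensional data. *J. Mach. Learn. Res.* **19**. arXiv:1610.05108.

[18] Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM* **62**.

[19] Yang, S., Shen, Y. and Sanghavi, S. (2019). Interaction hard thresholding: Consistent sparse quadratic regression in sub-quadratic time and space. arXiv:1911.03034.

[20] Ye, C. and Yang, Y. (2018). High-dimensional adaptive minimax sparse estimation with interactions. arXiv:1804.02482.

[21] Zhao, J. and Leng, C. (2016). An analysis of penalized interaction models. *Bernoulli* **22** 1937–1961.
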